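# First-order loss of perfect generalisation and the annealing gap of a binary perceptron with quantum fluctuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ground state of the teacher-student binary perceptron in a transverse field $\Gamma$. The model has an odd number $N$ of weights and $\alpha N$ uniformly random binary examples, and its cost is the number of errors. We ask how the field destroys perfect generalisation, and whether enough data can make this transition easy to cross adiabatically. The data-averaged energy suggests a continuous transition at $\Gamma=\alpha/\pi$. We prove that, with high probability, the transition is first order for every fixed $\alpha$ above the classical threshold. It lies strictly below $\alpha/\pi$ and has an exponentially small gap. When $\alpha$ and $N$ both diverge, at any relative rate, we obtain the critical field, the jump of the generalisation error and the smallest gap near the transition, with exact leading constants. The exponent of this gap, measured in units of $\alpha$, is about $0.41N/\alpha^3$ for $\alpha\ll N^{1/6}$ and saturates at about $0.18\sqrt N$ for $\alpha\gg N^{1/6}$. The proofs use neither replicas nor the static approximation.

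## I. Introduction

The binary perceptron is a basic model of learning with discrete weights. In teacher-student learning, the teacher becomes the only solution once the pattern ratio $\alpha$ exceeds a threshold $\alpha_c$. A first-moment argument gives $\alpha_c\le1.45$ [1], and the replica method predicts $\alpha_c\simeq1.245$ [2,3]. Near the teacher, the error grows as the square root of the Hamming distance. This cusp dominates the entropy, so the teacher is locally stable at every temperature [3].

Quantum annealing (QA) replaces thermal fluctuations with a transverse field [4]. For random labels, Baldassi and Zecchina gave evidence that QA reaches flat minima without a bottleneck [5]. They also noted that a weak field leaves the model effectively classical. Arai, Ohzeki and Tanaka treated the teacher-student problem with replicas and the static approximation [6]. Their phase diagram contains a perfectly generalising phase, whose boundary they followed numerically up to $\alpha=1.86$. Their equations became unstable beyond this range, and they did not consider the spectral gap.

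Small gaps are known in other mean-field models. Instanton and semiclassical methods give their exponents in ferromagnets with first-order transitions [7,8]. An exponentially small gap has been proved for the quantum random energy model [9], and perturbative energy shifts are a known cause of level crossings [10]. For costs that depend only on the Hamming distance, convexity gives a large gap [11], whereas an inserted barrier can give a stretched-exponential one [12]. Jarret and Jordan obtained an exponentially small gap without local minima on a specially constructed graph [13]. To our knowledge, the transition of Ref. [6] has not been treated rigorously.

In this study, we ask whether additional examples can remove that transition as an obstacle to adiabatic QA. One might expect so, because the landscape approaches a funnel without barriers as $\alpha$ grows. However, the transverse-field energy has the same square-root cusp as the error. The two cusps cancel at $\Gamma=\alpha/\pi$, and effects that are normally negligible then decide the outcome. We identify two such effects and show that they produce a superpolynomially small gap for every $\alpha$ bounded away from $\alpha_c$ from above, however fast $\alpha$ grows with $N$.

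Section II defines the model. Section III explains the effective potential and states the theorems. Section IV evaluates the limiting regimes, and Section V concludes. The proofs are in the appendices.

## II. Model and observables

Let $N$ be odd. The teacher $\boldsymbol w$ and the inputs $\boldsymbol x_1,\dots,\boldsymbol x_p$ are independent and uniform on $\{\pm1\}^N$. We write $\alpha=p/N$ and $g=\alpha/\pi$. Let $e_\mu(\sigma)\in\{0,1\}$ indicate that $\mathrm{sgn}(\boldsymbol x_\mu\cdot\sigma)\ne\mathrm{sgn}(\boldsymbol x_\mu\cdot\boldsymbol w)$. The Hamiltonian of Ref. [6] is

$$
\hat{\mathcal H}=E-\Gamma X,\qquad E=\sum_{\mu=1}^pe_\mu(\hat\sigma^z),\qquad X=\sum_{i=1}^N\hat\sigma_i^x. \tag{1}
$$

For $\Gamma>0$, its ground state $\psi$ is unique and positive. We denote the gap above it by $\Delta(\Gamma)$. Since $E$ is of order $\alpha N$, the natural normalised gap is $\Delta/\alpha$.

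Let $k$ be the Hamming distance from $\sigma$ to the teacher, and let $s=\sqrt{k/N}$. Two weight vectors at distance $k$ disagree on a random input with probability $\epsilon_k$. The generalisation error of a student measured in the ground state is $\epsilon_g=\langle\psi,\epsilon_k\psi\rangle$. We split the cost into its mean and its fluctuation,

$$
E=\bar E+V,\qquad \bar E=p\,\epsilon_k. \tag{2}
$$

The symbol $\mathbb E$ denotes the average over the data, and "whp" means with probability tending to one. We define $\alpha_c$ as the infimum of the pattern ratios at which the teacher is whp the only zero of $E$. Counting label sequences gives $\alpha_c\ge1$.

## III. Mean field analysis

We first describe the competing energies informally. A product state with a fraction $s^2$ of wrong weights has average energy per spin

$$
2g\arcsin s-2\Gamma s\sqrt{1-s^2}. \tag{3}
$$

The minimiser leaves $s=0$ continuously at $\Gamma=g$, where Eq. (3) behaves as $\frac43gs^3$. Two corrections change this picture.

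First, a delocalised student can adapt to the fluctuation $V$. Near $\Gamma=g$, this lowers the energy per spin by $\kappa s^2$, where

$$
\kappa=\sqrt2\int_0^\infty\Big(1-\sqrt{1-e^{-t}}\Big)dt=2\sqrt2\,(1-\ln2)\simeq0.868. \tag{4}
$$

Second, the lattice supports a bound state at distances $k=O(1)$, with energy $-bg\sqrt N$. Let $W_k$ be a simple random walk, and put $v_k=\sqrt{2\pi}\,\mathbb E|W_k|=2\sqrt k+O(k^{-1/2})$. Then

$$
b=\sup_f\Big\{2\sum_{k\ge1}\sqrt k\,f_kf_{k-1}-\sum_{k\ge0}v_kf_k^2\Big\}, \tag{5}
$$

where $f$ ranges over finitely supported unit sequences. This constant is finite by the asymptotics of $v_k$, and positive because $v_0=0$. Numerically, $b\simeq0.50$.

The first correction dominates the cubic term at small $s$, which suggests a first-order transition.

**Theorem 1.** *Let $N\to\infty$ while $\alpha$ tends to a finite limit larger than $\alpha_c$. There are constants $c,C>0$, depending only on this limit, such that whp there is a field $\Gamma_c\in[c,\,g-c]$ with the following properties.*

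*(a) For $\Gamma<\Gamma_c$, we have $\epsilon_g\le C/[(\Gamma_c-\Gamma)\sqrt N]$.*

*(b) For $\Gamma\ge\Gamma_c+C/\sqrt N$, we have $\epsilon_g\ge c$.*

*(c) The gap satisfies $\Delta(\Gamma_c)\le e^{-cN}$.*

For large $\alpha$, the transition can be solved. Let $r$ be the positive root of

$$
\frac83r^3-\frac\kappa g r^2=\frac b{\sqrt N}, \tag{6}
$$

so that $r\asymp\max(\alpha^{-1},N^{-1/6})$. We introduce $\theta$, $\Lambda$ and a rescaled field $\delta$ by

$$
\theta=\frac{\kappa}{gr}\in\Big(0,\frac83\Big),\qquad \Lambda=Nr^3,\qquad \frac g\Gamma=1-(2-\theta+\delta)r^2. \tag{7}
$$

We measure energies from the bound state in units of $g\Lambda$, and put $s=rx$. The effective potential is then

$$
G_\delta(x)=G(x)-2\delta x,\qquad G(x)=\frac43(x-1)^2\Big(x+2-\frac{3\theta}4\Big). \tag{8}
$$

At $\delta=0$, the well at $x=1$ is degenerate with the bound state. The action for tunnelling between them is $\Lambda A(\theta)$, where

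$$
A(\theta)=2\int_0^1\sqrt{xG(x)}\,dx. \tag{9}
$$

**Theorem 2.** *Let $N\to\infty$ and $\alpha\to\infty$ at any relative rate, and fix $0<\delta_1<\delta_0$. The following statements hold whp, uniformly in the stated ranges of $\Gamma$.*

*(a) For $\delta\le-\delta_1$, we have $\epsilon_g=o(N^{-1/2}r^{-2})$, and in particular $\epsilon_g=o(r)$.*

*(b) For $\delta_1\le\delta\le\delta_0$,*

$$
\epsilon_g=\frac r{2\pi}\Big(\theta+\sqrt{(4-\theta)^2+8\delta}+o(1)\Big).
$$

*(c) The smallest gap in the transition window satisfies*

$$
\min_{|\delta|\le\delta_0}\ln\frac{\Delta}{\alpha}=-\big(A(\theta)+o(1)\big)Nr^3.
$$

## IV. Limiting regimes

Theorem 2 places the transition at $\Gamma_*=g/[1-(2-\theta)r^2]$, where $\epsilon_g$ jumps by $2r/\pi$. The regimes $\theta\to8/3$ and $\theta\to0$ give the following leading terms.

| | $1\ll\alpha\ll N^{1/6}$ | $\alpha\gg N^{1/6}$ |
|---|---|---|
| $r$ | $3\pi\kappa/(8\alpha)$ | $(3b/8)^{1/3}N^{-1/6}$ |
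| $\Gamma_*-\alpha/\pi$ | $-3\pi\kappa^2/(32\alpha)\simeq-0.222/\alpha$ | $2gr^2\simeq0.21\,\alpha N^{-1/3}$ |
| Jump of $\epsilon_g$ | $3\kappa/(4\alpha)\simeq0.651/\alpha$ | $\simeq0.37\,N^{-1/6}$ |
| $-\min\ln(\Delta/\alpha)$ | $\frac{3\sqrt3(\pi\kappa)^3}{256}\frac N{\alpha^3}\simeq0.411\frac N{\alpha^3}$ | $\frac{\sqrt3}2b\,[\sqrt3-\ln(2+\sqrt3)]\sqrt N\simeq0.18\sqrt N$ |

Additional examples reduce the exponent until $p$ is of order $N^{7/6}$. After that point, they have no effect on it at leading order. Applying the two theorems along subsequences gives an absolute constant $c>0$ such that

$$
\min_\Gamma\Delta/\alpha\le e^{-c\sqrt N}\quad\text{whp, whenever }\liminf\alpha>\alpha_c. \tag{10}
$$

By contrast, a majority vote for each weight recovers the teacher once $\alpha\ge C\ln N$.

We add an informal comparison with Ref. [6]. At $\alpha=1.85$, the first column gives $\Gamma_*\simeq0.47$, and Ref. [6] reports about $0.5$ at inverse temperature $20$. Formally, the static approximation replaces the integrand of Eq. (4) with its linearisation $e^{-t}/2$. This changes $\kappa$ to $1/\sqrt2$ and gives $0.51$.

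## V. Conclusion

We determined how a transverse field destroys perfect generalisation. At every fixed $\alpha>\alpha_c$, the randomness of the examples turns the continuous transition of Eq. (3) into a first-order one. When the data are so abundant that this randomness is negligible, a state bound to the teacher takes over the same role. The gap is then stretched-exponentially small, although the averaged cost has no barrier.

The lower bound on the gap is proved only within the transition window. The upper bounds obstruct adiabatic following of the ground state, but they do not exclude diabatic protocols or approximate learning. Costs without a square-root cusp, and the same transition at positive temperature, are natural subjects for further study.

## Appendix A: BASIC ESTIMATES

The constants $c,C$ may change from line to line. We put $H=\hat{\mathcal H}/\Gamma$ and denote its lowest eigenvalue by $\mathcal E_0$.

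**Lemma 1.** *For $k\le N/2$,*

$$
\bar E/g=\sqrt N v_k+2N(\arcsin s-s)+O(1)=2N\arcsin s+O\big(\sqrt{N/(k+1)}\big). \tag{A1}
$$

*For all $k$, we have $\bar E/g=2N\arcsin s+O(\sqrt N)$ and $cs\le\epsilon_k\le Cs$. If $\alpha\ge1$, then whp every configuration satisfies*

$$
|V|\le CNs\sqrt{g\,s\ln(e/s)}. \tag{A2}
$$

*Proof.* With independent walks $W$ and $W'$, we have $\epsilon_k=\Pr(|W'_{N-k}|<|W_k|)$. There are no ties because $N$ is odd. By reflection, this is the probability that $W$ has no zero in $[k,N]$. The discrete arcsine law [14] therefore gives

$$
\epsilon_k=\sum_{0\le2j<k}u_ju_{n-j},\qquad u_j=4^{-j}\binom{2j}j,\qquad n=\frac{N-1}2.
$$

We use $u_j=(\pi j)^{-1/2}(1+O(1/j))$ and $\sum_{2j<k}u_j=\mathbb E|W_k|$. Replacing $u_{n-j}$ with $u_n$ contributes $\sqrt Nv_k+O(1)$ to $\bar E/g=\pi N\epsilon_k$. Up to $O(1)$, the remainder is a Riemann sum for

$$
N\int_0^{s^2}t^{-1/2}\big[(1-t)^{-1/2}-1\big]dt=2N(\arcsin s-s).
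$$

The identity $\epsilon_{N-k}=1-\epsilon_k$ covers $k>N/2$.

Bernstein's inequality gives $\Pr(|V(\sigma)|>\sqrt{2\bar Et}+t)\le2e^{-t}$. We take $t=3k\ln(eN/k)$ and sum over the at most $(eN/k)^k$ configurations at each distance. This proves Eq. (A2). ∎

**Localisation.** For a vector $f$, let $f_k$ be its norm on the shell at distance $k$. Put $t_k=\sqrt{k(N-k+1)}$. By the Cauchy–Schwarz inequality, the sum of $|f(\sigma)f(\sigma')|$ over edges between shells $k-1$ and $k$ is at most $t_kf_kf_{k-1}$. Hence, as an operator inequality,

$$
X\le t_k+t_{k+1}\le2\sqrt{k(N-k)}+O(\sqrt N). \tag{A3}
$$

For any real function $\chi$, the eigenvalue equation gives

$$
\langle\chi\psi,(H-\mathcal E_0)\chi\psi\rangle=\sum_{\text{edges}}\psi(\sigma)\psi(\sigma')[\chi(\sigma)-\chi(\sigma')]^2. \tag{A4}
$$

Suppose that $H-\mathcal E_0\ge w(k)$. Taking $\chi=e^{\rho_k}$ yields an estimate of Agmon type [15]:

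$$
\sum_ke^{2\rho_k}\psi_k^2\,[w(k)-J_k-J_{k+1}]\le0,\qquad J_k=t_k[\cosh(\rho_k-\rho_{k-1})-1]. \tag{A5}
$$

For a ball $B$ centred on the teacher, let $\mathcal F$ be the right-hand side of Eq. (A4) with $\chi=1_B$. The variational principle gives

$$
\Delta/\Gamma\le4\mathcal F\qquad\text{if }\|1_B\psi\|^2=1/2. \tag{A6}
$$

**Entropy.** We write $Q[F]$ for an expectation and $D(Q\|P)$ for the relative entropy. We repeatedly use

$$
Q[F]\le D(Q\|P)+\ln P[e^F]. \tag{A7}
$$

If $d$ is binomial with parameters $(N,q)$ under $P$, Chernoff's bound gives $P(|\sqrt d-\sqrt{Nq}|\ge t)\le2e^{-t^2}$. Thus $P[e^{(\sqrt d-\sqrt{Nq})^2/2}]\le3$, and

$$
Q\big[(\sqrt{d/N}-\sqrt q)^2\big]\le\frac{2D(Q\|P)+3}N. \tag{A8}
$$

**Product states.** For $0<z\le1/2$, let $\nu_z$ make each weight wrong independently with probability $z^2$. Put $\phi_z=\sqrt{\nu_z}$ and $\zeta=z/\sqrt{1-z^2}$, and define

$$
K_z=-X+k/\zeta+(N-k)\zeta\ge0.
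$$

Then $K_z\phi_z=0$. After conjugation by $\phi_z$, the operator $-K_z$ generates independent spin flips with rates $\zeta$ and $1/\zeta$. We note that

$$
k/\zeta+(N-k)\zeta-2\sqrt{k(N-k)}=\big(\sqrt k-\zeta\sqrt{N-k}\big)^2/\zeta\ge0. \tag{A9}
$$

The logarithmic Sobolev inequality for the two-point measure $(1-q,q)$ reads $\mathrm{Ent}(F^2)\le\frac{\ln[(1-q)/q]}{1-2q}\mathrm{Var}(F)$ [16]. By tensorisation, every unit vector $f$ satisfies

$$
D(f^2\|\nu_z)\le Cz\ln(1/z)\,\langle f,K_zf\rangle. \tag{A10}
$$

**Concentration.** If changing one example changes $F$ by at most $a$, McDiarmid's inequality [17] gives $\Pr(|F-\mathbb EF|>t)\le2e^{-2t^2/(pa^2)}$. We put $R=\sqrt{N/g}\,\ln N$. For $a=O(1/g)$, a deviation larger than $R$ has probability at most $2e^{-c\ln^2N}$.

## Appendix B: DERIVATION OF THE ENERGY GAIN

We add the examples one at a time, as in the cavity method [18], but on a short interval of imaginary time.

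**Lemma 2.** *Let $z\to0$, with $N\ge z^{-3}$, $\alpha\ge1$, $1\le u\le3$ and $T\asymp z^{7/8}$. Let $P$ be the law of a path $\omega$ of duration $T$ whose spins are i.i.d. two-state Markov chains. Suppose that, uniformly in time, each spin is wrong with probability $(1+o(1))z^2$ and its two rates sum to $(1+o(1))/z$. Then $Z(u)=P[\exp(-\frac ug\int V(\omega_\tau)d\tau)]$ satisfies*

$$
\mathbb E\ln Z(u)=(1+o(1))\,u^2\kappa Nz^2T/g.
$$

*Proof.* Put $Y_\mu=\frac ug\int(e_\mu-\epsilon_k)(\omega_\tau)d\tau$. Let $Q_n=Z_n^{-1}e^{-\sum_{\mu\le n}Y_\mu}P$, where $Z_n$ normalises the measure, and let $\bar D=\mathbb ED(Q_n\|P)$.

We first bound $\bar D$. Jensen's inequality gives $\mathbb E\ln Z_n\ge0$, so $\bar D\le\mathbb EQ_n[-\sum Y_\mu]$. Since $|Y_\mu|=O(T)$,

$$
L(\omega):=\ln\mathbb Ee^{-2\sum_{\mu\le n}Y_\mu}\le\frac{CpT}{g^2}\int\epsilon_{k(\omega_\tau)}d\tau.
$$

We apply Eq. (A7) to $F=-2\sum Y_\mu-L$, for which $\mathbb E\ln P[e^F]\le0$. This gives $\bar D\le\mathbb EQ_n[L]$.

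Put $\rho^2=(\bar D+1)/N$. Lemma 1 and Eq. (A8) now give $\rho^2\le CT^2(z+\rho)+z^3$. Hence $\rho\le Cz^{11/8}$.

The next example is independent of $Q_n$, and $\mathbb EY_{n+1}=0$. Therefore

$$
\mathbb E\ln(Z_{n+1}/Z_n)=\tfrac12(1+O(T))\,\mathbb E\,\mathrm{Var}_{Q_n}(Y_{n+1}). \tag{B1}
$$

For fixed configurations at distance $d(\sigma,\sigma')$, we have the exact identity

$$
2\,\mathbb E[e_\mu(\sigma)e_\mu(\sigma')]=\epsilon_{k(\sigma)}+\epsilon_{k(\sigma')}-\epsilon_{d(\sigma,\sigma')}.
$$

Let $\omega$ and $\omega'$ be independent samples from $Q_n$. The averaged variance in Eq. (B1) is then $u^2/g^2$ times

$$
\frac12\iint\mathbb E\,Q_n^{\otimes2}\big[\epsilon_{d(\omega_\tau,\omega'_{\tau'})}-\epsilon_{d(\omega_\tau,\omega_{\tau'})}\big]d\tau\,d\tau'-\mathbb E\,\mathrm{Var}_{Q_n}\Big(\int\epsilon_k\,d\tau\Big). \tag{B2}
$$

The last term is $O(T^2z^2)$. Under $P^{\otimes2}$, the two distances are binomial. Their parameters are

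$$
q'=(2+o(1))z^2,\qquad q=q'-(2+o(1))z^2e^{-(1+o(1))|\tau-\tau'|/z}.
$$

Lemma 1 gives $\epsilon_d=\frac2\pi\sqrt{d/N}+O(N^{-1/2}+(d/N)^{3/2})$. By Eq. (A8), expression (B2) therefore equals

$$
\frac1\pi\iint(\sqrt{q'}-\sqrt q)\,d\tau\,d\tau'+O(T^2z^{11/8}).
$$

Since $T/z\to\infty$, dominated convergence and Eq. (4) show that the double integral is $(2+o(1))\kappa Tz^2$. The error is smaller by a factor $O(z^{1/4})$. Summing Eq. (B1) over the $p=\pi gN$ examples proves the lemma. ∎

**Lemma 3.** *Let $z\to0$, with $N\ge z^{-3}$ and $\alpha\ge1$. Let $\ell(z,u)$ be the lowest eigenvalue of $K_z+uV/g$. For $u=1,2$, except with probability $Ce^{-c\ln^2N}$,*

$$
\ell(z,u)=-(1+o(1))u^2\kappa Nz^2/g+O(R).
$$

*Proof.* We apply Lemma 2 to the stationary chain associated with $K_z$. With $M_u=K_z+uV/g$, the Feynman–Kac formula gives

$$
Z(u)=\langle\phi_z,e^{-TM_u}\phi_z\rangle\le e^{-T\ell(z,u)}.
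$$

This proves the upper bound on $\mathbb E\ell$.

For a positive unit vector $f$, let $P_f$ be the stationary chain with rates $f(\sigma')/f(\sigma)$. We also have

$$
Z(u)=P_f\Big[\frac{\phi_z}f(\omega_0)\,\frac{\phi_z}f(\omega_T)\exp\Big(-\int\frac{M_uf}f(\omega_\tau)d\tau\Big)\Big].
$$

Jensen's inequality and Eq. (A10) give

$$
-T^{-1}\ln Z(u)\le\langle f,M_uf\rangle+T^{-1}D(f^2\|\nu_z)\le\langle f,(M_u+\eta K_z)f\rangle,
$$

where $\eta=Cz^{1/8}\ln(1/z)\to0$. We replace $u$ with $(1+\eta)u$ and take $f$ to be the ground state of $M_u$. The right-hand side becomes $(1+\eta)\ell(z,u)$, which proves the lower bound on $\mathbb E\ell$.

Changing one example changes $\ell$ by at most $u/g$, so concentration finishes the proof. ∎

Since $K_z=2M_1-M_2$, Eq. (A10) also gives, for every unit vector $f$,

$$
D(f^2\|\nu_z)\le Cz\ln(1/z)\big[2\langle f,(K_z+V/g)f\rangle-\ell(z,2)\big]. \tag{B3}
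$$

## Appendix C: DERIVATION OF THE FIRST-ORDER TRANSITION

We prove Theorem 1 in four steps.

**Step 1: the classical landscape.** We claim that whp

$$
cNs\le E\le CNs\quad\text{for all }\sigma. \tag{C1}
$$

Lemma 1 gives the upper bound. It also gives the lower bound for $s\le s_1$, where $s_1$ is a small constant.

For $s>s_1$, fix $\alpha'$ strictly between $\alpha_c$ and $\lim\alpha$. Let $E'$ be the cost of the first $\lfloor\alpha'N\rfloor$ examples. Flip each of their labels independently with probability $1/(1+e^\beta)$, and let $h_\beta$ be the entropy of one such flip. If $\tilde E$ is the resulting cost, the posterior of the teacher is proportional to $e^{-\beta\tilde E}$. Since $\tilde E(\sigma)\le E'(\sigma)+\tilde E(\boldsymbol w)$,

$$
\mathbb E\ln\sum_\sigma e^{-\beta E'}\le S(\boldsymbol w\mid\text{noisy data})\le S(\boldsymbol w\mid\text{clean data})+\alpha'Nh_\beta,
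$$

where $S$ is the conditional entropy. The entropy given the clean data is $o(N)$ because $\alpha'>\alpha_c$. By concentration, whp at most $e^{(2\alpha'h_\beta+\beta c)N}$ configurations have $E'\le cN$.

A fixed configuration with $s>s_1$ makes fewer than $c_1N$ errors on the remaining examples with probability at most $e^{-c_1N}$. The constant $c_1>0$ does not depend on $\beta$ or $c$. Taking $\beta$ large and then $c$ small, a union bound proves Eq. (C1).

**Step 2: a low-energy delocalised state.** Fix a small $z$, and let $f$ be the ground state of $K_z+V/g$. Lemma 3 and Eqs. (B3) and (A8) give $\langle f,s^3f\rangle\le Cz^3\ln(1/z)$. At $\Gamma=g$, Lemma 1 and Eq. (A9) give

$$
H\le K_z+V/g+CNs^3+C\sqrt N.
$$

For sufficiently small $z$, the gain in Lemma 3 dominates, and $\mathcal E_0\le-cN$. Because $\|X\|=N$, such a bound persists at some $\Gamma_1=g-c'$ with $0<c'<g$.

**Step 3: a barrier.** By Lemma 1 and Eq. (A3), there is a constant $s_2>0$ such that

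$$
E/\Gamma-t_k-t_{k+1}\ge cNs-C\sqrt N\qquad(\Gamma\le\Gamma_1,\ s\le s_2). \tag{C2}
$$

The left-hand side is at least $-N-1$ everywhere. Using the teacher as a trial state gives $\mathcal E_0\le0$.

We apply Eq. (A5) with $\rho=\eta N\varphi(s)$. Here $\varphi\ge0$ is smooth, compactly supported in $(0,s_2)$ and positive at $s_2/2$. For a small constant $\eta$, the bracket in Eq. (A5) is at least $cN$ on the shells in or adjacent to the support of $\varphi$. Hence $e^{2\rho_k}\psi_k^2\le C$ on those shells. For $B=\{s\le s_2/2\}$, we obtain $\mathcal F\le e^{-cN}$ uniformly in $0<\Gamma\le\Gamma_1$.

**Step 4: the crossing.** By Eq. (C2), states supported in $B$ have energy at least $-C\sqrt N$. Step 2 and Eq. (A4) therefore force $\|1_B\psi\|^2<1/2$ at $\Gamma_1$. By Eq. (C1), this weight tends to one as $\Gamma\to0$. By continuity it equals $1/2$ at some $\Gamma_c<\Gamma_1$, and Eq. (A6) proves (c).

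At $\Gamma_c$, the normalised restrictions of $\psi$ to $B$ and to its complement both have energy within $2\mathcal F$ of $\mathcal E_0$. The first restriction shows that $\mathcal E_0(\Gamma_c)\ge-C\sqrt N$. The second has energy at most $1$ and cost at least $cN$, which forces $\Gamma_c\ge c$.

Put $t=1/\Gamma-1/\Gamma_c$. Since $H(\Gamma)=H(\Gamma_c)+tE$,

$$
\mathcal E_0(\Gamma)\ge-C\sqrt N+t\langle\psi,E\psi\rangle.
$$

For $t>0$, we combine this with $\mathcal E_0\le0$. For $t<0$, we combine it with $\mathcal E_0\le1+ctN$, which follows from the second restriction. Equation (C1) gives $\epsilon_g\asymp\langle\psi,E\psi\rangle/N$, so the two cases prove (a) and (b). ∎

## Appendix D: DERIVATION OF THE EFFECTIVE POTENTIAL

We now assume $\alpha\to\infty$ and $|\delta|\le\delta_0$. **From here on, $H$ and $\mathcal E_0$ include the additive constant $b\sqrt N$.** We put $\xi=s/r$ and $\gamma=2-\theta+\delta$. None of the good events below depends on $\delta$, so uniformity can be checked along subsequences on which $\theta$ and $\delta$ converge.

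Equation (6) gives $\Lambda G(0)=b\sqrt N$, $1/g\le Cr$ and $\sqrt N\le C\Lambda$. Equation (A2) gives $V/\Gamma=V/g+o(\Lambda\xi)$. By Lemma 1,

$$
\begin{aligned}
U&:=\bar E/\Gamma-2\sqrt{k(N-k)}+b\sqrt N\\
&=\Lambda[G_\delta(\xi)+\theta\xi^2]+O\big(Ns^5+Nr^2s^3+\sqrt{N/(k+1)}\big).
\end{aligned}\tag{D1}
$$

We also have

$$
R=o(\Lambda),\qquad R\min(1,N^{1/3}s)=o(\sqrt N+\Lambda\xi). \tag{D2}
$$

Indeed, $R=o(\sqrt N)$ if $g\ge N^{1/20}$, and otherwise $r\ge cN^{-1/20}$.

We use an IMS partition [15]. Put $j_0=\lceil N^{1/6}\rceil$ and $j_1=\lceil r^{1/4}\sqrt N\rceil$. For $j_0\le j\le j_1$, let

$$
\chi_j=\cos\big[\tfrac\pi2(\sqrt k-j)\big]\quad\text{if }|\sqrt k-j|\le1,
$$

and let $\chi_j=0$ otherwise. We modify the two end functions by setting $\chi_{j_0}=1$ for $\sqrt k\le j_0$ and $\chi_{j_1}=1$ for $\sqrt k\ge j_1$. Then $\sum_j\chi_j^2=1$.

The sum $\sum_j[\chi_j(k)-\chi_j(k-1)]^2$ vanishes for $k\le j_0^2$ and is otherwise $O(1/k)$. Since $t_k\le\sqrt{Nk}$, every unit vector satisfies

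$$
\sum_j\langle\chi_jf,H\chi_jf\rangle=\langle f,Hf\rangle+O(N^{1/3}). \tag{D3}
$$

**Lemma 4.** *Whp, as an operator inequality,*

$$
H\ge\Lambda\big[G(\xi)1_{\{s>2N^{-1/3}\}}-2\delta\xi-o(1)(\xi+\xi^3)\big]-o(\sqrt N). \tag{D4}
$$

*Moreover, $\mathcal E_0\le o(\sqrt N)$ and $\mathcal E_0=\Lambda(G^*_\delta+o(1))$, where $G^*_\delta=\min(0,\min_{x\ge0}G_\delta(x))$.*

*Proof.* By Eq. (D3), it suffices to prove Eq. (D4) on the support of each $\chi_j$.

*The window $j=j_0$.* Here $s\le2N^{-1/3}$, so $\xi=o(1)$. Equations (5) and (A1), with $t_k\le\sqrt{Nk}$, give

$$
-X+\bar E/g+b\sqrt N\ge-C.
$$

The rest of $H$ is $-\gamma r^2\bar E/g+V/\Gamma$. By Eqs. (A1), (A2) and (D2), this equals $-2\gamma\Lambda\xi+o(\sqrt N+\Lambda\xi)$. Finally, $\gamma\le\delta+G(0)$ and $\Lambda G(0)\xi=o(\sqrt N)$.

*The windows $j_0<j<j_1$.* Put $z=j/\sqrt N$, so that $s=(1+o(1))z$ on the window. Expression (A9) is $O(1/z)=O(N^{1/3})$ there. Thus

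$$
H=K_z+V/g+U+O(N^{1/3})+o(\Lambda\xi). \tag{D5}
$$

Lemma 3 holds simultaneously for all these $z$. Its gain $\kappa Nz^2/g=(1+o(1))\Lambda\theta\xi^2$ cancels the term $\Lambda\theta\xi^2$ in Eq. (D1). Equation (D2) absorbs the error $O(R)$.

*The window $j=j_1$.* Here $s\ge r^{1/4}/2$, so $\xi\to\infty$. We use Lemma 1, Eq. (A3) and $2\arcsin s-2s\sqrt{1-s^2}\ge\frac43s^3$. The errors $|V|/\Gamma$, $Nr^2s$ and $\sqrt N$ are all $o(Ns^3)$. Hence $H\ge(\frac43-o(1))\Lambda\xi^3$, which suffices.

This proves Eq. (D4) and the lower bound on $\mathcal E_0$.

For the upper bounds, first take a nearly optimal sequence in Eq. (5) and spread each $f_k$ uniformly over its shell. Lemma 1 then gives $\mathcal E_0\le o(\sqrt N)$.

Next, fix $x>0$, put $z=rx$, and let $f$ be the ground state of $K_z+V/g$. Lemma 3 and Eq. (B3) give $D(f^2\|\nu_z)=o(\Lambda)$. By Eq. (A8), $\langle f,(s-z)^2f\rangle=o(r^3)$. Since $|s-z|\le1$, Eq. (D1) yields

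$$
\langle f,Uf\rangle=\Lambda\big(G_\delta(x)+\theta x^2+o(1)\big).
$$

Equation (A9) gives $H\le K_z+V/g+U+o(\Lambda\xi)$. Therefore $\mathcal E_0\le\Lambda(G_\delta(x)+o(1))$. ∎

**Proof of Theorem 2(a,b).** At $\delta=-\delta_1$, Lemma 4 gives $\delta_1\Lambda\langle\psi,\xi\psi\rangle\le o(\sqrt N)$. This is (a) at that field.

The ground energy is concave in $1/\Gamma$, so $\langle\psi,E\psi\rangle$ is non-decreasing in $\Gamma$. Equation (A2) gives $E=(1+o(1))\bar E$ uniformly. Thus (a) holds at all smaller fields.

For $\delta\ge\delta_1$, we have $G_\delta^*<0$, and the unique minimiser of $G_\delta$ is

$$
x_\delta=\tfrac14\Big(\theta+\sqrt{(4-\theta)^2+8\delta}\Big)>1.
$$

Lemma 4 forces $\xi\to x_\delta$ in probability under $\psi^2$, with a bounded third moment. Since $\epsilon_k=\frac2\pi s+O(s^3+N^{-1/2})$, statement (b) follows. ∎

## Appendix E: DERIVATION OF THE GAP

### 1. Upper bound

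Choose $x_*\in(0,1)$ to divide the integral in Eq. (9) into equal halves, and put $B=\{\xi<x_*\}$. By Appendix D, the weight of $B$ tends to one at $\delta=-\delta_1$ and to zero at $\delta=\delta_1$. Letting $\delta_1$ decrease slowly, we find a field with $\delta=o(1)$ at which the weight is $1/2$.

Given $\eta>0$, choose a smooth $\varphi\ge0$, compactly supported in $(0,1)$, with

$$
\varphi'^2\le(1-c_\eta)\,4xG(x),\qquad\varphi(x_*)\ge A/2-\eta,
$$

for some $c_\eta>0$. We apply Eq. (A5) with $\rho=\Lambda\varphi(\xi)$, for which

$$
J_k+J_{k+1}=\Lambda\Big[\frac{\varphi'(\xi)^2}{4\xi}+o(1)\Big].
$$

By Lemma 4, the bracket in Eq. (A5) is at least $c\Lambda$ on the shells in or adjacent to the support of $\varphi$. Elsewhere it is at least $-o(\Lambda)$, and $\rho=0$. Thus $e^{2\rho_k}\psi_k^2\le1$ on the two shells at the boundary of $B$, and

$$
\mathcal F\le Ne^{-\Lambda(A-2\eta-o(1))}.
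$$

Since $\Gamma\asymp\alpha$ and $\ln N=o(\Lambda)$, Eq. (A6) gives the upper bound in Theorem 2(c).

### 2. Tunnelling amplitude

The lower bound requires a tunnelling path that retains the energy gain of Appendix B throughout its motion.

**Lemma 5.** *Fix $\eta\in(0,1)$. Consider a deterministic family of at most $N$ non-decreasing paths $x:[0,\mathcal T]\to[N^{-1/3}/r,\,C]$, with $c\le\mathcal T\le C$ and $|\dot x|,|\ddot x|\le C$. Whp, the following holds for every such path and every $|\delta|\le\delta_0$. If $f_\pm\ge0$ are unit vectors with*

$$
D(f_-^2\|\nu_{rx(0)})\le r^{7/8}\Lambda,\qquad D(f_+^2\|\nu_{rx(\mathcal T)})\le r^{7/8}\Lambda,
$$

*then, with an absolute constant $C_0$,*

$$
\ln\langle f_-,e^{-\mathcal TH}f_+\rangle\ge-\Lambda\Big[\int_0^{\mathcal T}\big(x\dot x^2+G_\delta(x)\big)d\tau+C_0\big|\{\tau:x\le2\eta\}\big|+o(1)\Big].
$$

*Proof.* **Reference process.** Put $z=rx(\tau)$, and define $\lambda$ by $\sinh\lambda=\dot z/\sqrt{1-z^2}$. Let $P$ start from $\nu_{z(0)}$. Each correct spin flips at rate $a=\zeta e^\lambda$, and each wrong spin flips at rate $1/a$. The marginal of $P$ at time $\tau$ is then exactly $\nu_{z(\tau)}$.

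Write $\phi_\pm$ for $\phi_z$ at the two endpoints. The Feynman–Kac formula gives

$$
\langle f_-,e^{-\mathcal TH}f_+\rangle=P\Big[\frac{f_-}{\phi_-}(\omega_0)\,\frac{f_+}{\phi_+}(\omega_{\mathcal T})\,e^{\Phi-\int(E/\Gamma+b\sqrt N)d\tau}\Big], \tag{E1}
$$

where

$$
\Phi=\ln\frac{\phi_+(\omega_{\mathcal T})}{\phi_-(\omega_0)}-\int\ln a\,dk+\int\big[(N-k)a+k/a\big]d\tau.
$$

Along a path, $d\ln\phi_z=\ln\zeta\,dk+\sinh\lambda\,[k/\zeta-(N-k)\zeta]\,d\tau$. Substituting this and using Eq. (A9), we obtain

$$
\Phi\ge-\int\lambda\,dk+\int2\cosh\lambda\,\sqrt{k(N-k)}\,d\tau. \tag{E2}
$$

**Trial process.** Divide $[0,\mathcal T]$ into blocks of length $T\asymp r^{7/8}$, separated by buffers of length $r\ln^2(1/r)$. Place a buffer at each end, and regard the two endpoints as additional blocks. Let $P_m$ be the restriction of $P$ to block $m$. We define a law $Q_m$ on each block.

- At the endpoints, $Q_m=f_\pm^2$.
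- On a block where $x\ge\eta$ throughout, $Q_m=Z_m(1)^{-1}e^{-\int V/g}P_m$, with $Z_m(u)$ as in Lemma 2.
- On every other block, $Q_m=P_m$.

Lemma 2, concentration and $R=o(\Lambda)$ show that, whp on all blocks of the second kind,

$$
\ln Z_m(u)=u^2T\Lambda(\theta x^2+o(1)),\qquad u=1,2.
$$

Jensen's inequality gives $D(Q_m\|P_m)\le\ln Z_m(2)-2\ln Z_m(1)$ on these blocks. Hence every block has relative entropy at most $Cr^{7/8}\Lambda$. On blocks of the third kind, concentration gives $P_m[\int V/g]=o(T\Lambda)$.

Let $Q$ sample the blocks independently from the laws $Q_m$, and fill the buffers with $P$-bridges. Across a buffer from $\tau$ to $\tau'$, the indicator $n$ of a wrong spin satisfies

$$
P(n_{\tau'}=1\mid n_\tau)=z_{\tau'}^2+(n_\tau-z_\tau^2)\varrho,\qquad\varrho=e^{-\int(a+1/a)}\le e^{-c\ln^2(1/r)}.
$$

Because $z$ is non-decreasing, the $N$-spin transition kernel is at least $(1-2\varrho)^N\ge e^{-Nr^5}$ times the marginal at $\tau'$. There are $O(r^{-7/8})$ buffers, so

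$$
D(Q\|P)\le\sum_mD(Q_m\|P_m)+o(\Lambda). \tag{E3}
$$

The same bound applied to two adjacent blocks shows that every one-time marginal of $Q$ has relative entropy at most $Cr^{7/8}\Lambda$ with respect to $\nu_z$. Equation (A8) then gives $Q[(s-z)^2]=o(r^3)$, uniformly in time.

**Contribution of the buffers.** Put $t=r^{15/16}/g$. For each configuration, $\mathbb Ee^{tV-t^2\bar E}\le1$. By Markov's inequality, whp the average of $e^{tV-t^2\bar E}$ over every shell is at most $N^2$. The same bound then holds under every $\nu_z$.

Equation (A7) and $Q[\bar E]\le CgNr$ give, at every time,

$$
Q[V]/g\le\frac{Cr^{7/8}\Lambda+2\ln N}{gt}+CtNr\le Cr^{-1/16}\Lambda.
$$

The buffers have total length $O(r^{1/8}\ln^2(1/r))$. Their contribution to $Q[\int V/g]$ is therefore at most $o(\Lambda)$.

**Evaluation.** We apply Eq. (A7) to Eq. (E1), and replace $V/\Gamma$ with $V/g$ at a cost $o(\Lambda)$. The endpoint terms $Q[\ln(f_\pm/\phi_\pm)]$ are non-negative, and the endpoint entropies are $o(\Lambda)$. On each block of the second kind,

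$$
-D(Q_m\|P_m)-Q_m\Big[\int V/g\Big]=\ln Z_m(1).
$$

By Eq. (E3), the entropy and fluctuation terms thus contribute at least $\Lambda\int\theta x^2d\tau-o(\Lambda)$, up to an error $C\Lambda|\{x\le2\eta\}|$.

We have $\lambda=r\dot x+O(r^3)$ and $\dot\lambda=O(r)$. Integration by parts gives

$$
Q\Big[-\int\lambda\,dk\Big]=-2\Lambda\int x\dot x^2d\tau+o(\Lambda).
$$

The excess of $\cosh\lambda$ over $1$ in Eq. (E2) contributes $\Lambda\int x\dot x^2d\tau+o(\Lambda)$.

The remaining term is $-\int Q[U]\,d\tau$. Equation (D1) gives $Q[U]=\Lambda(G_\delta(x)+\theta x^2+o(1))$ when $x\ge\eta$. At other times, there is an additional error $O(\sqrt N)=O(\Lambda)$ with an absolute constant. Adding these contributions proves the lemma. ∎

### 3. Lower bound

Fix $|\delta|\le\delta_0$. We may assume $\Delta/\Gamma\le1$. Write a real first excited state as $\psi_+-\psi_-$, with non-negative parts of disjoint support. Both parts are non-zero because $\psi>0$. Let $F_\pm$ be their normalisations. The off-diagonal entries of $H$ are non-positive, so $\langle F_\pm,HF_\pm\rangle\le\mathcal E_0+1$.

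The matrix $M=e^{-\mathcal T(H-\mathcal E_0)}$ has non-negative entries and norm one. The eigenvalue equation gives

$$
\langle\psi_+,M\psi_-\rangle=\langle\psi_\pm,M\psi_\pm\rangle-e^{-\mathcal T\Delta/\Gamma}\|\psi_\pm\|^2\le\mathcal T\frac\Delta\Gamma\|\psi_\pm\|^2
$$

for either sign. Taking the geometric mean yields

$$
\langle F_+,MF_-\rangle\le\mathcal T\Delta/\Gamma. \tag{E4}
$$

By Eq. (D3) and $H\ge\mathcal E_0$, each $F_\pm$ has a piece $\chi_{j_\pm}F_\pm$ with squared norm at least $1/N$ and Rayleigh quotient at most $\mathcal E_0+CN^{1/3}$. Let $f_\pm$ be these pieces after normalisation. Then $F_\pm\ge f_\pm/\sqrt N$ pointwise. Put $x_\pm=j_\pm/(r\sqrt N)$, and choose the labels so that $x_-\le x_+$.

Lemma 4 shows that $j_\pm\ne j_1$ and that $x_\pm$ are bounded. Along a convergent subsequence, it leaves three possibilities.

- If $\lim\delta<0$, both points tend to $0$.
- If $\lim\delta>0$, both points tend to the minimiser of $G_\delta$.
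- If $\lim\delta=0$, each point tends to $0$ or $1$.

The states $f_\pm$ satisfy the entropy hypothesis of Lemma 5. For $j>j_0$, Eqs. (D5) and (B3) bound the entropy by $Cr\ln(1/r)\Lambda$. For $j=j_0$, it is at most the maximum of $-\ln\nu_z$ over the window, which is $O(N^{1/3}\ln N)$. Both bounds are $o(r^{7/8}\Lambda)$.

If $x_+-x_-\le\eta$, we use the linear path of duration $\eta$. Lemmas 4 and 5 give $\langle f_-,Mf_+\rangle\ge e^{-(C\eta+o(1))\Lambda}$.

Otherwise $\delta\to0$, $x_-\to0$ and $x_+\to1$. We then use the path

$$
\dot x=\sqrt{\frac{G(x)+\eta}{x+\eta}}.
$$

It spends time at most $4\eta$ in $\{x\le2\eta\}$, and

$$
\int\big(x\dot x^2+G(x)\big)d\tau\le2\int_0^1\sqrt{(x+\eta)(G(x)+\eta)}\,dx+o(1).
$$

The right-hand side tends to $A(\theta)$ as $\eta\to0$. In both cases the path depends only on the pair $(j_-,j_+)$, so the family has at most $N$ members and Lemma 5 applies.

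Finally, Eq. (E4) gives $\mathcal T\Delta/\Gamma\ge N^{-1}\langle f_-,Mf_+\rangle$. Letting $N\to\infty$ and then $\eta\to0$, we obtain

$$
\ln(\Delta/\Gamma)\ge-\big(A(\theta)+o(1)\big)\Lambda
$$

uniformly in $|\delta|\le\delta_0$. This completes the proof of Theorem 2. ∎
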